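# When Is Selection Bias Harmless in Top $K$ Ranking with Noisy Evaluations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bandit problem of Garcelon et al. (2021), in which a learner sees $J$ noisy evaluations of each arm, selects $K$ arms, and observes their rewards. Fitting the evaluators on the selected arms gives a biased estimate. We ask what this bias does to the *ranking* of the greedy algorithm that ignores it. First, we show that this algorithm has sublinear regret on every instance if and only if the link function is affine and the noise is Gaussian, with variances known up to a common factor. We then determine its regret in that case. The estimate converges to $\kappa_+$ times the true parameter, for an explicit $\kappa_+>1$. Almost surely, the regret has order $\log T$ if $\kappa_+<2$ and $T^{1-2/\kappa_+}$ if $\kappa_+>2$. The expected regret has exponent $\max\{0,\,1-2/\kappa_+,\,1-(J-1)/\kappa_-\}$. The last term is present when the reversed ranking also confirms itself, with a factor $\kappa_->0$. Giving more weight to recent rounds restores logarithmic regret without removing any of the bias.

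## 1 INTRODUCTION

Picture a moderation team that can review only a few of the posts reported each day. Several classifiers score each post, and the posts with the highest combined score go to reviewers. Each night, the team recalibrates the classifiers on the reviewed posts. These posts were chosen partly because the classifiers overrated them, so the calibration is biased however much data accumulates. It also determines which posts are reviewed next, so the bias feeds back into the data.

Garcelon et al. (2021) model this task as a multi-armed bandit with noisy evaluations, and design two algorithms that avoid the bias. GLM-$\varepsilon$-greedy learns only from randomly chosen arms and has regret $\widetilde O(T^{2/3})$. ESAG, for linear evaluators, ignores the observed rewards and has regret $\widetilde O(\sqrt T)$. The nightly procedure above is their baseline GLM-Greedy. They give no analysis of it, and report linear regret for their baselines in simulations.

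Yet a ranking depends only on the direction of the estimated parameter. *When does the bias damage the ranking, and what does it cost when it does not?*

In this paper, we answer both questions. **1)** For generalized linear evaluators, a nonlinear link or a single non-Gaussian evaluator is enough to produce an instance with linear regret. **2)** For linear evaluators with Gaussian noise, the greedy ranking always converges to the optimal one, although the estimate is inconsistent. The bias acts as inertia, and every regret exponent in $[0,1)$ occurs. The almost sure regret becomes polynomial exactly when the limiting estimate is more than twice the truth. The expected regret can be far larger, because of rare runs that rank the arms backwards for a long time. Finally, we show that a reweighted greedy algorithm has logarithmic regret, and beats ESAG by an arbitrarily large factor when harmful content is rare.

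## 2 PRELIMINARIES

At each round $t$ the learner is shown $n$ new arms. Arm $i$ has a hidden reward $r_{i,t}$ and a visible vector $\phi_{i,t}\in\mathbb R^J$ of evaluations
$$\phi_{i,t,j}=g(\alpha_jr_{i,t})+\epsilon_{i,t,j}.$$
The learner selects a set $\mathcal A_t$ of $K$ arms and observes their rewards. Throughout, $1\le K<n$, $J\ge2$ and $\alpha\ne0$.

**Assumption 1.** The rewards are i.i.d. from a distribution $\nu$ on $[0,C]$ that is not a point mass.

**Assumption 2.** The errors are independent of each other and of the rewards. The law $\mathcal P_j$ of $\epsilon_{i,t,j}$ is centered, has a density, and is sub-Gaussian with a known parameter $\sigma_j>0$.

**Assumption 3 (Generalized linear setting).** The link $g$ is known and continuously differentiable, with $0<c_g\le g'\le L_g$.

**Assumption 4 (Linear Gaussian setting).** $g(x)=x$ and $\mathcal P_j=\mathcal N(0,\sigma_j^2)$.

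An *instance* is a pair $(\alpha,\nu)$, unknown to the learner. With $\cdot$ denoting the component-wise product, let
$$x_{i,t}=\sigma^{-1}\cdot g^{-1}(\phi_{i,t}),\qquad s=\|\sigma^{-1}\cdot\alpha\|,\qquad e=\sigma^{-1}\cdot\alpha/s .$$
For a unit vector $u$, let $\mathcal A_t(u)$ be the $K$ arms with largest $\langle u,x_{i,t}\rangle$. We drop $t$ when discussing a single round. The oracle of Garcelon et al. estimates the reward by $\widehat r^+_{i,t}=\langle e,x_{i,t}\rangle/s$ and plays $\mathcal A_t(e)$. The *relative regret* is
$$R_T=\sum_{t=1}^T\Big(\sum_{i\in\mathcal A_t(e)}\widehat r^+_{i,t}-\sum_{i\in\mathcal A_t}\widehat r^+_{i,t}\Big).$$
The *absolute regret* $R_T^{\rm abs}$ has $r_{i,t}$ in place of $\widehat r^+_{i,t}$. Under Asm. 4 the posterior mean of $r_{i,t}$ is increasing in $\langle e,x_{i,t}\rangle$, so the oracle is Bayes optimal.

> **Algorithm 1: GLM-Greedy($a$)**
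>
> **Parameters:** $a\ge1$, regularization $\lambda>0$, a unit vector $u_0$.
>
> For $t=1,2,\dots$
> 1. Select $\mathcal A_t=\mathcal A_t(u_{t-1})$ and observe the rewards.
> 2. For each $j$, let $\widehat\alpha_{t,j}$ solve
> $$\sum_{l\le t}l^{a-1}\sum_{i\in\mathcal A_l}r_{i,l}\big(g(\widehat\alpha_{t,j}r_{i,l})-\phi_{i,l,j}\big)+\lambda\widehat\alpha_{t,j}=0.\tag{1}$$
> 3. Let $u_t$ be the direction of $\sigma^{-1}\cdot\widehat\alpha_t$, or $u_0$ if $\widehat\alpha_t=0$.

The case $a=1$ is the baseline of Garcelon et al., with the usual sign for the ridge penalty. Larger values of $a$ favor recent rounds.

## 3 RELATED WORK

The closest work is that of Garcelon et al. (2021), who identify the bias and adopt the relative regret of Yun et al. (2017). Guo et al. (2023) meet a similar inconsistency in bandits with predicted contexts. They remove it by exploration and importance weighting, with regret $\widetilde O(T^{2/3})$. Neither paper determines the regret of the uncorrected algorithm.

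Greedy algorithms have logarithmic or polylogarithmic regret in linear contextual bandits with diverse contexts (Bastani et al., 2021; Kim and Oh, 2024), including noisy Gaussian contexts (Park and Faradonbeh, 2022). For finite model classes, Slivkins et al. (2025) prove a dichotomy between logarithmic and linear regret. In these works the fitted model remains correct after selection. In (1) it does not, because selection acts on the response of the regression.

Several ingredients of our analysis are classical. Selection on a linear index shifts a Gaussian mean along that index (Heckman, 1979; Brillinger, 1982). The last step of Thm. 1 follows Eaton's (1986) characterization of spherical laws, and Lemma 1 is a self-consistency condition in the spirit of Esponda and Pouzo (2016). Stochastic approximation with step $1/t$ changes regime when the contraction rate crosses $1/2$ (Chung, 1954; Lai and Robbins, 1979; Zhang, 2016). It also tracks an ODE (Benaïm, 1999) and avoids unstable points (Pemantle, 1990; Raimond and Tarrès, 2023). Our drift is discontinuous at the origin, and expected regret requires quantitative escape bounds, so we give direct proofs.

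## 4 GENERALIZED LINEAR CASE

### 4.1 Refitting on the Oracle's Selections

Define
$$G_j(\beta,u)=\mathbb E\sum_{i\in\mathcal A(u)}r_i\big(g(\beta r_i)-\phi_{i,j}\big).$$
Its derivative in $\beta$ is bounded below by a positive constant. Let $\alpha_j^\dagger$ be the root of $G_j(\cdot,e)$. Thus $\alpha^\dagger$ is the limit of the fit (1) when the data are selected by the oracle.

**Lemma 1.** *Under Asm. 1–3, if $\alpha^\dagger$ is not a scalar multiple of $\alpha$, then Alg. 1 satisfies $\liminf_T R_T/T>0$ almost surely.*

### 4.2 The GLM-Greedy Algorithm

**Theorem 1.** *Fix $n,K,a,g,\sigma$ and $\mathcal P_1,\dots,\mathcal P_J$, under Asm. 1–3.*

1. *If $g$ is affine and $\mathcal P_j=\mathcal N(0,\varsigma^2\sigma_j^2)$ for some $\varsigma>0$ and all $j$, then Alg. 1 has $R_T=o(T)$ almost surely on every instance.*
2. *In every other case there is an instance, with $\nu$ supported on two points, on which $\liminf_TR_T/T>0$ almost surely.*

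The condition does not involve $n$ or $K$. It is needed even if only one arm is rejected per round, and it suffices however severe the selection is.

## 5 LINEAR CASE

### 5.1 The Direction of the Bias

Under Asm. 4, $x_i=sr_ie+z_i$ with $z_i\sim\mathcal N(0,I_J)$. The fit (1) is proportional to a weighted average over rounds of
$$\Delta(u)=\sum_{i\in\mathcal A(u)}r_ix_i .$$
Write $c=\langle u,e\rangle$ and $\xi_i=\langle u,z_i\rangle$. The rule $u$ ranks arms by $scr_i+\xi_i$, so
$$m(c)=\mathbb E\sum_{i\in\mathcal A(u)}r_i^2,\qquad b(c)=\mathbb E\sum_{i\in\mathcal A(u)}r_i\xi_i$$
depend on $u$ only through $c$. Let $\Xi=\mathbb E\sum_{i\in\mathcal A(e)}\langle e,z_i\rangle$.

**Lemma 2.** *Under Asm. 1 and 4, $m$ and $b$ are smooth and positive on $[-1,1]$, and*
$$V(u):=\mathbb E\Delta(u)=s\,m(c)\,e+b(c)\,u.\tag{2}$$
*The expected relative and absolute regrets of one round are smooth functions $\ell(c)$ and $\ell^{\rm abs}(c)$. Both vanish at $c=1$ and have strictly negative derivative on $[-1,1]$. Moreover, $\ell'(1)=-\Xi/s$.*

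The first term of (2) is the signal. The second is the bias, and it points along the rule currently in use. With $m_\pm=m(\pm1)$ and $b_\pm=b(\pm1)$, set
$$\kappa_+=\frac{b_+}{sm_+}+1,\qquad\kappa_-=\frac{b_-}{sm_-}-1 .$$
Refitting on the oracle's selections returns $\kappa_+\alpha$. Refitting on the selections of the reversed rule $-e$ returns $-\kappa_-\alpha$, so the reversed ranking confirms itself when $\kappa_->0$. The regret is governed by
$$\rho=\frac a{\kappa_+},\qquad\chi=\begin{cases}a(J-1)/\kappa_-&\text{if }\kappa_->0,\\ \infty&\text{otherwise,}\end{cases}\qquad D=\frac{(J-1)\,\Xi}{2s^3m_+}.$$

### 5.2 Almost Sure Regret

**Theorem 2.** *Under Asm. 1 and 4, Alg. 1 satisfies $\widehat\alpha_t\to\kappa_+\alpha$ almost surely. Moreover, almost surely:*

1. *if $\rho>1/2$, then $R_T\sim\dfrac{D\rho^2}{2\rho-1}\log T$;*
2. *if $\rho=1/2$, then $R_T\le T^{o(1)}$;*
3. *if $\rho<1/2$, then $R_T/T^{1-2\rho}$ converges to a finite, strictly positive random variable.*

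For $a=1$, the almost sure regret exponent can therefore be read off the limiting bias. Near the oracle, a fraction $1/\kappa_+$ of each expected update is signal, and the rest repeats the current rule. An angular error thus decays like $t^{-1/\kappa_+}$, which dominates the sampling error $t^{-1/2}$ when $\kappa_+>2$.

### 5.3 Expected Regret

**Theorem 3.** *Under Asm. 1 and 4, Alg. 1 satisfies*
$$\mathbb ER_T=T^{\,1-\min\{1,\,2\rho,\,\chi\}+o(1)} .$$
*If $\chi>\min\{1,2\rho\}$, then, for some constant $D'\in(0,\infty)$,*
$$\mathbb ER_T\sim\begin{cases}\dfrac{D\rho^2}{2\rho-1}\log T&\text{if }\rho>1/2,\\[2mm] \dfrac D8\log^2T&\text{if }\rho=1/2,\\[2mm] D'\,T^{1-2\rho}&\text{if }\rho<1/2.\end{cases}$$
*The same statements hold for $\mathbb ER^{\rm abs}_T$, with $D$ and $D'$ multiplied by $(\ell^{\rm abs})'(1)/\ell'(1)$.*

The exponent $\chi$ comes from the reversed ranking. It is unstable in $J-1$ directions, and each contributes a factor $t^{-a/\kappa_-}$ to the probability of still using it at time $t$.

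Both obstacles disappear once $a>\max\{\kappa_+/2,\ \kappa_-/(J-1)\}$. The expected loss of true reward against the Bayes optimal rule is then logarithmic, while $\widehat\alpha_t$ has the same limiting bias as before.

## 6 EXAMPLES

Recall that ESAG ranks by the direction of the average of all past vectors $x_{i,l}$, selected or not.

**Proposition 1.** *Suppose Asm. 1 and 4 hold.*

1. *(Weak evaluators.) For fixed $\nu,n,K$, the factor $\kappa_+$ takes every value in $(1,\infty)$ as $s$ ranges over $(0,\infty)$, and $\kappa_+\to\infty$ as $s\to0$.*
2. *(Large pools.) Let $\nu$ be uniform on two points $0<r_-<r_+$, and fix $K$. As $n\to\infty$, uniformly in $s\ge1$,*
$$\kappa_\pm=\pm1+(1+o(1))\frac{\sqrt{2\log n}}{s\,r_\pm}.$$
3. *(Rare harmful content.) Let $\nu=(1-p)\delta_0+p\delta_C$, and fix $s,n,K,J$. There is an $a$ such that, for all small $p$,*
$$\lim_{T\to\infty}\frac{\mathbb ER_T(\text{GLM-Greedy}(a))}{\mathbb ER_T(\text{ESAG})}\le\frac{anp}K .$$

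Take $a=1$. By the first part, every almost sure exponent in $[0,1)$ occurs. By the second, enlarging the pool while keeping the evaluators fixed drives the exponent to $1$.

Now choose $s=2\sqrt{2\log n}/r_+$ in the second part. Then $\kappa_+\to3/2$ and $\kappa_-\to r_+/(2r_-)-1$, which can be made as large as we like. Hence, for every $J$ and $\varepsilon>0$, there is a problem with $R_T=O(\log T)$ almost surely and $\mathbb ER_T\ge T^{1-\varepsilon}$ for all large $T$.

## 7 DISCUSSION

We showed that selection bias spares the limiting greedy ranking on all instances only in the linear Gaussian model. In that model it slows learning by an amount determined by $\kappa_+$ and $\kappa_-$, and reweighting restores the logarithmic rate.

**Extensions.** Some questions remain open.

- *Finite horizons.* Our results are asymptotic on a fixed instance. When $\chi\le\min\{1,2\rho\}$, we determine the expected regret only up to a factor $T^{o(1)}$.
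- *Tuning.* The required value of $a$ depends on the instance, and we have not studied how to choose it from data.
- *Other noise laws.* The negative part of Thm. 1 concerns relative regret. Outside the linear Gaussian case the oracle need not be Bayes optimal, so the loss of true reward is a separate question.

### References

Bastani, H., Bayati, M., and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*.

Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.*, 25.

Eaton, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.*, 20.

Esponda, I. and Pouzo, D. (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 84.

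Garcelon, E., Avadhanula, V., Lazaric, A., and Pirotta, M. (2021). Top $K$ ranking for multi-armed bandit with noisy evaluations. arXiv:2112.06517.

Guo, Y., Xu, Z., and Murphy, S. (2023). Online learning in bandits with predicted context. arXiv:2307.13916.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica*, 47.

Kim, S.-J. and Oh, M. (2024). Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. In *NeurIPS*.

Lai, T. L. and Robbins, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.*, 7.

Lai, T. L. and Wei, C. Z. (1983). A note on martingale difference sequences satisfying the local Marcinkiewicz–Zygmund condition. *Bull. Inst. Math. Acad. Sinica*, 11.

Park, H. and Faradonbeh, M. K. S. (2022). Worst-case performance of greedy policies in bandits with imperfect context observations. In *CDC*.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18.

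Raimond, O. and Tarrès, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.

Yun, S., Nam, J. H., Mo, S., and Shin, J. (2017). Contextual multi-armed bandits under feature uncertainty. arXiv:1703.01347.

Zhang, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. arXiv:1602.05708.

# Appendix

Let $\mathcal F_t$ be generated by the first $t$ rounds, and let $M$ denote constants that may change from line to line. Put $\omega_t=t^{a-1}$, $\Omega_t=\sum_{l\le t}\omega_l$ and $\gamma_t=\omega_t/\Omega_t$, so that $a/(t+a)\le\gamma_t\le a/t$. A *weighted average* at time $t$ uses the weights $\omega_l/\Omega_t$.

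We use the martingale strong law in two forms. A square integrable martingale with predictable variation $v_T$ is almost surely $O(1)+o(v_T)$. Weighted averages of martingale differences with bounded variances tend to $0$ almost surely.

## A GENERALIZED LINEAR MODEL

### A.1 Self-Consistency (Proof of Lemma 1)

Let $\ell(u)\ge0$ be the expected relative regret of one round played with $u$. The vector $x_i$ has a density, so ties have probability zero. By dominated convergence, $\ell$ and $G_j(\beta,\cdot)$ are continuous on the sphere.

We claim that $\ell(u)>0$ for $u\ne e$. The support of $x_i$ has positive Lebesgue measure, so by Steinhaus' theorem its difference set contains a neighborhood of $0$. Hence the support contains points $x,x'$ with $\langle e,x-x'\rangle>0>\langle u,x-x'\rangle$. With positive probability, $K$ arms fall near $x$ and the others near $x'$, and then $u$ incurs positive regret.

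By the strong law, almost surely $R_T=\sum_{t<T}\ell(u_t)+o(T)$. Also almost surely, for every rational $\beta$, the left side of (1) at $\beta$, divided by $\Omega_t$, equals the weighted average of $G_j(\beta,u_{l-1})$ plus $o(1)$.

Fix such a trajectory, and suppose $R_T/T\to0$ along a subsequence. Along it, $T^{-1}\sum_{t<T}\|u_t-e\|\to0$. For $t\in[T/2,T]$ all weights are at most $2a/T$, so the weighted averages above tend to $G_j(\beta,e)$, uniformly in such $t$. Monotonicity in $\beta$ gives $\widehat\alpha_t\to\alpha^\dagger$, uniformly in $t\in[T/2,T]$. Since $\alpha^\dagger\notin\mathbb R\alpha$, the directions $u_t$ stay away from $e$ on this interval, a contradiction. ∎

### A.2 The Characterization (Proof of Thm. 1)

In case 1, replace $\phi$ by $g^{-1}(\phi)$, $\sigma$ by $\varsigma\sigma/g'(0)$, and $\lambda$ by $\lambda/g'(0)$. This changes neither the algorithm nor the regret, and Thm. 2 applies.

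For case 2, by Lemma 1 it suffices to assume that $\alpha^\dagger\in\mathbb R\alpha$ on every instance with two-point $\nu$, and to deduce the hypothesis of case 1.

**The link is affine.** Let $\tilde g=g-g(0)$ and $\alpha^0=(1,\frac12,\dots,\frac12)$. Fix $\nu$ and take $\alpha=\varepsilon\alpha^0$ with $\varepsilon\downarrow0$. The oracle's selection converges almost surely to the set $\mathcal A^0$ of top $K$ arms for the score
$$\sum_j\alpha^0_j\sigma_j^{-2}g^{-1}\big(g(0)+\epsilon_{i,j}\big).$$
This set is independent of the rewards. Put $\mu_j=K^{-1}\mathbb E\sum_{i\in\mathcal A^0}\epsilon_{i,j}$, which does not depend on $\nu$. By dominated convergence and monotonicity, $\alpha^\dagger$ converges to the solution $\bar\alpha$ of
$$\mathbb E\big[r\,\tilde g(\bar\alpha_jr)\big]=\mu_j\,\mathbb Er,\qquad j\le J.\tag{3}$$
Therefore $\bar\alpha\in\mathbb R\alpha^0$.

The probability that arm $i$ belongs to $\mathcal A^0$, given $\epsilon_{i,j}$, is nondecreasing in $\epsilon_{i,j}$. So $\mu_j\ge0$, with equality only if this probability is almost surely $K/n$. If equality held for all $j$, the top $K$ arms would have the same expected total score as $K$ fixed arms, which is impossible. Hence some $\bar\alpha_j$ is positive. Then all are, and $\mu_1>0$.

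Take any $0<x<\tilde g^{-1}(\mu_1)<x'$, and let $p\in(0,1)$ satisfy $p\tilde g(x)+(1-p)\tilde g(x')=\mu_1$. Choose $\nu$ on $\{Cx/x',C\}$ so that $r\nu(dr)/\mathbb Er$ has masses $p$ and $1-p$. Then (3) gives $\bar\alpha_1=x'/C$. Hence $\bar\alpha_2=x'/(2C)$, and
$$p\tilde g(x/2)+(1-p)\tilde g(x'/2)=\mu_2 .$$
With $\Gamma(x)=(\tilde g(x),\tilde g(x/2))$, the point $(\mu_1,\mu_2)$ thus lies strictly between $\Gamma(x)$ and $\Gamma(x')$ for every such pair. Varying $x$ and $x'$ separately and using continuity, we see that $\Gamma([0,\infty))$ lies on a line through $\Gamma(0)=0$.

So $\tilde g(x/2)$ is a fixed multiple of $\tilde g(x)$, and differentiating at $0$ shows that the multiple is $1/2$. Thus $\tilde g(x)=2^k\tilde g(2^{-k}x)\to g'(0)x$ for $x\ge0$. The same argument for the reflected model $(-g(-\,\cdot),-\epsilon,-\alpha)$ covers $x\le0$.

**The noise is Gaussian.** Now $x_i=sr_ie+z_i$ with $z_i=\sigma^{-1}\cdot\epsilon_i/g'(0)$. The condition $\alpha^\dagger\in\mathbb R\alpha$ reads
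$$\mathbb E\sum_{i\in\mathcal A(e)}r_i\langle v,z_i\rangle=0\qquad\text{for all }v\perp e.\tag{4}$$
Fix $e$, $v\perp e$, $h\ne0$ and $p\in(0,1)$. Let $\nu=(1-p)\delta_{r'}+p\delta_{r''}$, where $r''-r'$ has the sign of $h$, and let $s=h/(r''-r')$. The oracle ranks arms by $h\mathbf 1\{r_i=r''\}+\xi_i$, where $\xi_i=\langle e,z_i\rangle$.

Splitting (4) by reward value gives $r'H'+r''H''=0$, where $H'$ and $H''$ do not depend on $(r',r'')$. This pair ranges over an open set, so $H''=0$. Divide $H''$ by $np$ and let $p\to0$. With $\Theta$ the $K$-th largest of $\xi_2,\dots,\xi_n$, we get
$$\mathbb E\big[\langle v,z_1\rangle\mathbf 1\{\xi_1-\Theta>-h\}\big]=0\qquad\text{for all }h\ne0 .$$
Hence $\mathbb E[\langle v,z_1\rangle\mid\xi_1-\Theta]=0$. Multiply by $\exp(\tau(\xi_1-\Theta))$ and use the independence of $\Theta$ and $z_1$. This gives $\mathbb E[\langle v,z_1\rangle\exp(\tau\xi_1)]=0$ for all $\tau\in\mathbb R$.

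Let $\psi(w)=\log\mathbb E\exp\langle w,z_1\rangle=\sum_j\psi_j(w_j)$. We have shown that $\nabla\psi(w)$ is parallel to $w$ for every $w\ne0$. So $\psi_j'(w_j)/w_j=\psi_k'(w_k)/w_k$ for all $j\ne k$ and all nonzero $w_j,w_k$. These ratios therefore equal one constant, and $z_1$ is an isotropic Gaussian vector. ∎

## B LINEAR MODEL

From now on, Asm. 1 and 4 hold, and $P=I-ee^\top$.

### B.1 One Round (Proof of Lemma 2)

Consider ranking by $\tau r_i+\xi_i$. Let $F_\tau$ be the distribution function of this score, and let $\Psi(v)=\mathbb P(\mathrm{Bin}(n-1,1-v)\le K-1)$. An arm with score $y$ is selected with probability $p_\tau(y)=\Psi(F_\tau(y))$. This function is smooth in $(\tau,y)$ with bounded derivatives, and $p'_\tau>0$. Gaussian integration by parts gives
$$m(c)=n\,\mathbb E[r^2p_{sc}(scr+\xi)]>0,\qquad b(c)=n\,\mathbb E[r\,p'_{sc}(scr+\xi)]>0 .$$
The components of the $z_i$ orthogonal to $u$ are independent of the rewards and of the selection. This proves (2).

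Let $\Phi(\tau)$ and $\Xi(\tau)$ be the expected sums of $r_i$ and of $\xi_i$ over the selected arms, so that $\Xi=\Xi(s)$. As above, $\Xi(\tau)=n\mathbb Ep'_\tau(\tau r+\xi)>0$. Differentiate $\Phi(\tau)=n\mathbb E[rp_\tau(\tau r+\xi)]$ and symmetrize. With $r'$ an independent copy of $r$ and $\varphi$ the normal density,
$$\Phi'(\tau)=\frac n2\int\Psi'(F_\tau(y))\,\mathbb E\big[(r-r')^2\varphi(y-\tau r)\varphi(y-\tau r')\big]\,dy>0 .$$
This proves the claims about $\ell^{\rm abs}(c)=\Phi(s)-\Phi(sc)$.

The expected sum of the $K$ largest scores is $\tau\Phi(\tau)+\Xi(\tau)$. Differentiating under the expectation shows that its derivative is $\Phi(\tau)$, so $\Xi'(\tau)=-\tau\Phi'(\tau)$. Finally, $\mathbb E\sum_{i\in\mathcal A(u)}\langle e,x_i\rangle=s\Phi(sc)+c\,\Xi(sc)$. Hence
$$-s\,\ell'(c)=\Xi(sc)+s^2(1-c^2)\Phi'(sc)>0 .\qquad∎$$

We record two further facts. First, the same orthogonal decomposition gives
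$$\Sigma(u):=\mathbb E\big[P\Delta(u)\Delta(u)^\top P\big]=m(c)P+O(\|Pu\|^2).\tag{5}$$
Second, the selection is a function of $(r_i,z_i-\bar z)_i$, where $\bar z=n^{-1}\sum_iz_i$. Given these variables, $\Delta(u)$ is Gaussian with covariance $(\sum_{i\in\mathcal A(u)}r_i)^2I/n$. So $\Delta(u)$ has full support, and
$$\operatorname{Cov}\Delta(u)\succeq m_0I,\qquad m_0:=\min_c m(c)/n>0.\tag{6}$$

### B.2 The Two Equilibria

Let $\Delta_t=\sum_{i\in\mathcal A_t}r_{i,t}x_{i,t}$, and let $\theta_t$ be its weighted average. Then $u_t$ is the direction of $\theta_t$ whenever $\theta_t\ne0$, and
$$\theta_{t+1}=\theta_t+\gamma_{t+1}(\Delta_{t+1}-\theta_t).$$
Define
$$\theta_+=V(e)=sm_+\kappa_+e,\qquad\theta_-=-sm_-\max\{\kappa_-,0\}\,e .$$
Note that $\theta_-=V(-e)$ if $\kappa_-\ge0$. Write $c_t=\langle u_t,e\rangle$, $y_t=P\theta_t$ and $\delta_t=\|\theta_t-\theta_+\|$.

The martingale differences $\eta_t=\Delta_t-V(u_{t-1})$ are conditionally sub-Gaussian with a uniform parameter, because $\|\Delta_t\|\le C\sum_i\|x_{i,t}\|$. Let
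$$N_t^{t_0}=\Omega_t^{-1}\sum_{t_0<l\le t}\omega_l\eta_l,\qquad N_t=N_t^0,$$
and let $N'_t$ be the weighted average of $\langle u_{l-1}+e,\eta_l\rangle$. The squared weights sum to at most $a/t$, so Azuma's inequality gives
$$\mathbb P\big(\|N_t^{t_0}\|\ge x\mid\mathcal F_{t_0}\big)\le M\exp(-tx^2/M),\tag{7}$$
and likewise for $N'_t$. The vector $\theta_t-N_t$ is the weighted average of $V(u_{l-1})$, so it is bounded.

Fix $\zeta\in(0,1/4)$. Let $\mathcal G_{t_0}$ be the event that $\|N_t\|+|N'_t|\le t^{-1/2+\zeta}$ for all $t\ge t_0$. By (7), its failure probability decays faster than every power of $t_0$.

**Lemma 3.** *Let $0<\rho'<\rho$. There are $\varepsilon_0>0$ and $M$ such that, for all large $t_0$, on $\mathcal G_{t_0}\cap\{\delta_{t_0}\le\varepsilon_0\}$,*
$$\delta_t\le M\big[(t_0/t)^{\rho'}+t^{-1/2+2\zeta}\big]\qquad\text{for all }t\ge t_0 .$$

*Proof.* The Jacobian of $\theta\mapsto V(\theta/\|\theta\|)$ at $\theta_+$ is $b_+P/\|\theta_+\|=(1-1/\kappa_+)P$. So we can choose $\varepsilon_0$ such that $\delta_t\le3\varepsilon_0$ implies $\|V(u_t)-\theta_+\|\le(1-\rho'/a)\delta_t$. In that case $d_t=\|\theta_t-N_t-\theta_+\|$ satisfies
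$$d_{t+1}\le(1-\gamma_{t+1}\rho'/a)\,d_t+\gamma_{t+1}\|N_t\|.$$
For large $t_0$ we have $\|N_t\|\le\varepsilon_0\rho'/a$ for all $t\ge t_0$. By induction, $d_t\le2\varepsilon_0$ and $\delta_t\le3\varepsilon_0$ for all $t\ge t_0$. Unrolling the recursion gives $d_t\le M(t_0/t)^{\rho'}+M\sum_{l\le t}(l/t)^{\rho'}l^{-3/2+\zeta}$, and the claim follows. ∎

**Lemma 4.** *For all $\varepsilon,\varepsilon_0>0$ there is an $L$ with the following property. If $t\ge L$, $\mathcal G_t$ holds and $\|\theta_t-\theta_-\|\ge\varepsilon$, then $\delta_{t'}\le\varepsilon_0$ for some $t'\in[t,Lt]$.*

*Proof.* Otherwise, for each integer $L$ pick a violating time $t\ge L$ and trajectory. Interpolate linearly the values $\Omega_l(\theta_l-N_l)/\Omega_t$ at the times $\Omega_l/\Omega_t$, $l\ge t$. These paths on $[1,\infty)$ have bounded initial values and bounded slopes $V(u_l)$. By Arzelà–Ascoli, a subsequence converges locally uniformly to a Lipschitz path $X$.

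Since $\sup_{l\ge t}\|N_l\|\to0$, the limit solves $X'=V(X/\|X\|)$ wherever $X\ne0$. It also satisfies $X(1)\ne\theta_-$ and $\|X(\tau)/\tau-\theta_+\|\ge\varepsilon_0$ for all $\tau\ge1$.

Suppose first that $X(1)$ is not on the closed ray spanned by $-e$. If it is a positive multiple of $e$, then $X'\equiv\theta_+$. Otherwise $PX(1)\ne0$, and with $c=\langle X,e\rangle/\|X\|$,
$$(PX)'=\frac{b(c)}{\|X\|}PX,\qquad c'=\frac{s\,m(c)(1-c^2)}{\|X\|}.$$
The first equation shows that $X$ never vanishes. Since $\|X(\tau)\|\le M\tau$, the second gives $c\to1$. In both cases $X(\tau)/\tau\to\theta_+$, a contradiction.

Suppose now that $X(1)$ is on that ray. The function $S\mapsto\|S\|+\langle S,e\rangle$ is convex, with subgradient $u_l+e$ at $S=\Omega_l\theta_l$, even when $\theta_l=0$. Summing the subgradient inequalities and using (2),
$$\|\theta_t\|+\langle\theta_t,e\rangle\ \ge\ N'_t+\frac1{\Omega_t}\sum_{l\le t}\omega_l(1+c_{l-1})\big(s\,m(c_{l-1})+b(c_{l-1})\big).$$
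The left side tends to $0$, and hence so does the weighted average of $1+c_{l-1}$. It follows that $X(1)=\lim(\theta_t-N_t)=V(-e)=-sm_-\kappa_-e$. This point lies on the ray, so $\kappa_-\ge0$ and $X(1)=\theta_-$, a contradiction. ∎

### B.3 Time Spent at the Reversed Ranking

**Lemma 5.**

1. *For each $\chi'<\chi$ there are $\varepsilon>0$ and $M$ such that, for all large $t_0$ and all $T\ge t_0$,*
$$\mathbb P\big(\|\theta_t-\theta_-\|<\varepsilon\text{ for all }t\in[t_0,T]\big)\le t_0^M\,T^{-\chi'}.$$
2. *If $\kappa_->0$ and $\chi'>\chi$, then $\mathbb P(c_T\le0)\ge T^{-\chi'}$ for all large $T$.*

*Proof.* **A test function.** Fix $\beta>0$. Let $\Lambda=(1+2\beta)/(a^2m_-)$ and
$$\frac1{q_t}=\frac1{\Lambda t}+\Big(\frac tT\Big)^{2\beta},\qquad f_t=\exp\Big(-\frac{q_t\|y_t\|^2}2\Big),\qquad I_t=\sum_{l=t_0}^{t-1}\frac{a^2m_-q_l}{l^2}.$$
Then $q_t\le\Lambda t$. As a function of real $t$, $q$ satisfies
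$$\dot q=\frac qt\Big(\frac{a^2m_-q}t-2\beta\Big),\qquad\ddot q=O(q/t^2),$$
uniformly in $T$. Integrating $\dot q/q$ gives $I_t=2\beta\log(t/t_0)+\log(q_t/q_{t_0})+O(1)$. Hence, for $t_0\ge2$,
$$I_T=2\beta\log T+O(\log t_0),\qquad I_t\le(1+2\beta)\log t.\tag{8}$$

Suppose $\|\theta_t-\theta_-\|<\varepsilon$. Below, $o(\cdot)$ refers to $\varepsilon\to0$ and $t\to\infty$, uniformly in $T$ and $\theta_t$. Put $A=q_t\|y_t\|^2/t$ and $B=q_t/t^2$, so that $A+B\le\Lambda(\varepsilon^2+1/t)$. With $W=P\Delta_{t+1}-y_t$,
$$Y:=\log\frac{f_{t+1}}{f_t}=-\tfrac12(q_{t+1}-q_t)\|y_t\|^2-q_{t+1}\gamma_{t+1}\langle y_t,W\rangle-\tfrac12q_{t+1}\gamma_{t+1}^2\|W\|^2 .$$
The three terms are $O(A)$, $O(\sqrt A\|W\|)$ and $O(B\|W\|^2)$, and the last is nonpositive. The vector $W$ has uniformly bounded conditional exponential moments. If $\theta_t\ne0$, its conditional mean is $(b(c_t)/\|\theta_t\|-1)y_t$. Its conditional second moment matrix is $\Sigma+o(1)$, where $\Sigma=\Sigma(u_t)$.

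Expand $\exp Y$ to second order. The remainder is at most $|Y|^3\exp(\max\{Y,0\})$, whose conditional mean is $O((A+B)^{3/2})$. With $v=y_t/\|y_t\|$, we obtain
$$\frac{\mathbb E[f_{t+1}\mid\mathcal F_t]}{f_t}=1-A\Big[(a+o(1))\Big(\frac{b(c_t)}{\|\theta_t\|}-1\Big)-\beta+\frac{a^2q_t}{2t}(m_--v^\top\Sigma v)\Big]-\frac{a^2B}2\operatorname{tr}\Sigma+o(A+B).\tag{9}$$
The term in $A$ is absent if $y_t=0$. For $p>0$, let
$$Z_t=f_t\exp\big(p(J-1)I_t/2\big).$$

**Upper bound.** If $\kappa_->0$, then $\Sigma=m_-P+o(1)$ by (5), and the bracket in (9) is $a/\kappa_--\beta+o(1)$. Take $\beta<a/\kappa_-$ and $p<1$. For small $\varepsilon$ and large $t_0$, the process $Z_t$ is then a supermartingale until $\theta_t$ leaves the $\varepsilon$-ball around $\theta_-$.

If $\kappa_-\le0$, then $\|\theta_t\|<\varepsilon$. For any $\beta$, the bracket exceeds $1$ once $\varepsilon$ is small. By (6), the same conclusion holds with $p=m_0/(2m_-)$.

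On the event in part 1 we have $f_T\ge\exp(-\varepsilon^2/2)$, since $q_T\le1$. Also $Z_{t_0}\le1$. Optional stopping and (8) bound the probability of this event by $t_0^MT^{-p(J-1)\beta}$. In both cases we can choose $p$ and $\beta$ with $p(J-1)\beta\ge\chi'$.

**Lower bound.** Take $\beta>a/\kappa_-$ and $p>1$ with $p^2(J-1)\beta<\chi'$, and replace $T$ by $T^p$ in the definition of $q_t$. By (9), for small $\varepsilon<\|\theta_-\|/2$ and large $t_0$, the process $Z_t$ is a submartingale until $\theta_t$ leaves the ball. For $t\le T$ we now have
$$q_t\ge\underline q_t:=\tfrac12\min\{\Lambda t,\,t^{2\beta(p-1)}\},\qquad I_T\le2\beta p\log T+O(\log t_0).$$

Choose $\varepsilon'>0$ so that, inside the ball, $\|y_t\|<\varepsilon'$ implies $\|V(u_t)-\theta_-\|<\varepsilon/2$. Work on the event $\|\theta_{t_0}-\theta_-\|\le1/t_0$. It has positive probability because $\Delta(u)$ has full support. On it, $Z_{t_0}\ge1/2$ when $t_0$ is large.

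Let $\tau$ be the first $t>t_0$ with $\|y_t\|\ge\varepsilon'$ or $\|N_t^{t_0}\|\ge\varepsilon/2$. The point $\theta_t-N_t^{t_0}$ is a convex combination of $\theta_{t_0}$ and of $V(u_l)$, $t_0\le l<t$. By induction, $\theta_t$ stays in the ball for $t_0\le t<\tau$, and in particular $c_t\le0$. Optional stopping, (7) and (8) give
$$\frac12\le\exp\Big(\frac{p(J-1)I_T}2\Big)\mathbb P(\tau>T\mid\mathcal F_{t_0})+\sum_{t>t_0}t^M\Big[\exp\Big(-\frac{\underline q_t\varepsilon'^2}2\Big)+M\exp\Big(-\frac{t\varepsilon^2}M\Big)\Big].$$
Fix $t_0$, independently of $T$, so large that the series is at most $1/4$. Then $\mathbb P(c_T\le0)\ge T^{-p^2(J-1)\beta}/M$, which proves part 2. ∎

### B.4 Rate of Convergence

**Lemma 6.** *Almost surely, $\delta_t\le t^{-\min\{\rho,1/2\}+o(1)}$. For each $k\ge1$, $\mathbb E\delta_t^k\le t^{-\min\{k/2,\,k\rho,\,\chi\}+o(1)}$.*

*Proof.* Fix $\rho'<\rho$. Let $H$ be the least $t_0$ that is large enough for Lemma 3 and for which $\mathcal G_{t_0}$ holds and $\delta_{t_0}\le\varepsilon_0$.

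Take $\varepsilon$ from Lemma 5(1), $L$ from Lemma 4, and $t_1=\lceil T^\iota\rceil$ for a small $\iota>0$. For large $T$, if $H>LT$, then either $\mathcal G_{t_1}$ fails or $\|\theta_t-\theta_-\|<\varepsilon$ throughout $[t_1,T]$. Since $\iota$ is arbitrary, Lemma 5 gives $\mathbb P(H>T)=O(T^{-\chi'})$ for every $\chi'<\chi$. In particular, $H$ is finite almost surely.

For $t\ge H$ use Lemma 3, and for $t<H$ use $\delta_t\le M+\|N_t\|$. This gives, for all $t$,
$$\delta_t\le M\min\{1,H/t\}^{\rho'}+Mt^{-1/2+2\zeta}+\|N_t\| .$$
The tail bound on $H$ yields $\mathbb E\min\{1,H/t\}^{k\rho'}=O(t^{-\min\{k\rho',\chi'\}}\log t)$, and (7) controls $N_t$. Both claims follow on letting $\rho'\uparrow\rho$, $\chi'\uparrow\chi$ and $\zeta\downarrow0$. ∎

## C REGRET ANALYSIS

Put $v_0=a^2(J-1)m_+$ and $D_0=\Xi/(2s\|\theta_+\|^2)$, so that $D_0v_0=D\rho^2$. Near $\theta_+$ we have
$$\frac{b(c_t)}{\|\theta_t\|}-1=-\frac1{\kappa_+}+O(\delta_t),\qquad1-c_t=(1+O(\delta_t))\frac{\|y_t\|^2}{2\|\theta_+\|^2}.$$
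Lemma 2 and (5) therefore give
$$\ell(c_t)=D_0\|y_t\|^2+E_t,\tag{10}$$
$$\mathbb E\big[\|y_{t+1}\|^2\mid\mathcal F_t\big]=\Big(1-\frac{2\rho}t\Big)\|y_t\|^2+\frac{E'_t}t+\frac{v_0+O(\delta_t+\delta_t^2+1/t)}{t^2}.\tag{11}$$
The errors $E_t,E'_t$ are $O(\delta_t\|y_t\|^2)$ near $\theta_+$. They are $O(\delta_t^3)$ everywhere, because $\ell$ and $b$ are bounded and $\|y_t\|\le\min\{\delta_t,\|\theta_t\|\}$.

### C.1 Almost Sure Regret (Proof of Thm. 2)

Equation (1) gives $\widehat\alpha_t=\sigma\cdot\theta_t/(Q_t+\lambda/\Omega_t)$, where $Q_t$ is the weighted average of $\sum_{i\in\mathcal A_l}r_{i,l}^2$. By Lemma 6 and the strong law, $\theta_t\to\theta_+$ and $Q_t\to m_+$. Hence $\widehat\alpha_t\to\kappa_+\alpha$.

The regret of a round played with $u$ is at most $\|u-e\|\sum_i\|x_i\|/s$. Its second moment is thus $O(1-c)=O(\ell(c))$. The strong law and (10) give
$$R_T=(D_0+o(1))\,U_{T-1}+O(1),\qquad U_T=\sum_{t\le T}\|y_t\|^2.\tag{12}$$
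The case $\rho=1/2$ now follows from Lemma 6.

**The case $\rho>1/2$.** By (11), the increment of $t\|y_t\|^2$ has conditional mean
$$-(2\rho-1+o(1))\|y_t\|^2+(v_0+o(1))/t .$$
Its conditional variance is almost surely $O(\|y_t\|^2+t^{-2})$. Summing and applying the strong law,
$$T(U_T-U_{T-1})+(2\rho-1+o(1))\,U_{T-1}=(v_0+o(1))\log T .$$
So $w_T=U_T/\log T$ satisfies
$$w_T=w_{T-1}+\frac{v_0+o(1)-(2\rho-1+o(1))w_{T-1}}T .$$
This forces $w_T\to v_0/(2\rho-1)$, and (12) gives the claim.

**The case $\rho<1/2$.** For $t\ge1$ let $\pi_{t+1}=1+\gamma_{t+1}(b(c_t)/\|\theta_t\|-1)>0$, with $\pi_{t+1}=1$ if $\theta_t=0$. Let $\Pi_t=\prod_{l=2}^t\pi_l$, which is predictable. Eventually $\pi_{t+1}=1-\rho/t+O(t^{-2}+\delta_t/t)$, and the error is summable by Lemma 6. Hence $t^\rho\Pi_t$ and $h_t=t^{1-\rho}\gamma_t/\Pi_t$ have finite positive limits.

Almost surely there are integers $t_0,L$ such that $\theta_t\ne0$ and $h_t\in[1/L,L]$ for all $t\ge t_0$. Fix such a pair, and let $\tilde h_t$ be $h_t$ clipped to $[1/L,L]$. On the corresponding event, $y_t/\Pi_t$ equals the martingale
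$$Y_t=\frac{y_{t_0}}{\Pi_{t_0}}+\sum_{t_0<l\le t}l^{\rho-1}\tilde h_l\,P\eta_l .$$
Since $S_t=\sum_{l>t}l^{2\rho-2}$ is finite, $Y_t$ converges almost surely to a limit $Y_\infty$.

It remains to show that $Y_\infty\ne0$, a fact of the kind proved by Lai and Wei (1983). By (6) and Burkholder's inequality,
$$\mathbb E[\|Y_\infty\|^2\mid\mathcal F_t]\ge\|Y_t\|^2+S_t/M,\qquad\mathbb E[\|Y_\infty\|^4\mid\mathcal F_t]\le M(\|Y_t\|^4+S_t^2).$$
By Cauchy–Schwarz, $\mathbb P(Y_\infty\ne0\mid\mathcal F_t)$ is bounded below by a positive constant. Lévy's zero-one law gives $Y_\infty\ne0$ almost surely.

Taking the union over $(t_0,L)$, we conclude that $t^\rho y_t$ converges almost surely to a nonzero vector. The claim follows from (12). ∎

### C.2 Expected Regret (Proof of Thm. 3)

We have $\mathbb ER_T=\sum_{t<T}\mathbb E\ell(c_t)$ and $\ell(c_t)\le M\delta_t^2$. So Lemma 6 gives the upper bound on the exponent. For the lower bound we treat its three terms separately.

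- $\mathbb ER_T\ge\mathbb E\ell(c_1)>0$ for $T\ge2$, since $\theta_1$ has full support.
- If $\rho<1/2$, Thm. 2 and Fatou's lemma give $\liminf\mathbb ER_T/T^{1-2\rho}>0$.
- If $\chi<1$, Lemma 5 gives $\mathbb E\ell(c_t)\ge\ell(0)\,t^{-\chi'}$ for every $\chi'>\chi$ and all large $t$.

Now suppose $\chi>p_0:=\min\{1,2\rho\}$. By Lemma 6, $\mathbb E\delta_t^3=O(t^{-p_0-\iota})$ for some $\iota>0$. Let $\mu_t=\mathbb E\|y_t\|^2$, which tends to $0$. Taking expectations in (11),
$$(t+1)^{2\rho}\mu_{t+1}-t^{2\rho}\mu_t=(v_0+o(1))\,t^{2\rho-2}+O(t^{2\rho-1-p_0-\iota}).$$
Summing gives $\mu_t\sim v_0/((2\rho-1)t)$ if $\rho>1/2$, and $\mu_t\sim v_0(\log t)/t$ if $\rho=1/2$. If $\rho<1/2$, then $t^{2\rho}\mu_t$ converges, and its limit is positive by App. C.1 and Fatou's lemma.

By (10), $\mathbb E\ell(c_t)\sim D_0\mu_t$ in all three cases. Summing over $t$ gives the stated asymptotics. By Lemma 2, $\ell^{\rm abs}/\ell$ extends to a smooth positive function on $[-1,1]$, so the same argument covers the absolute regret. ∎

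### C.3 The Examples (Proof of Prop. 1)

**Part 1.** The oracle's selection probability increases with the reward, so $K\,\mathbb Er^2\le m_+\le KC^2$. Both $m_+$ and $b_+$ are continuous in $s$. The latter is bounded, and tends to $\Xi(0)\,\mathbb Er>0$ as $s\to0$. So $\kappa_+$ is continuous in $s$, with limits $\infty$ at $0$ and $1$ at $\infty$.

**Part 2.** With probability tending to one, each reward value is carried by at least $n/3$ arms, and the $K$ largest $\xi_i$ in each group are all $\sqrt{2\log n}+o(1)$. On this event, for every $s\ge1$, the rule $\pm e$ selects the top $K$ arms of the group with reward $r_\pm$. The complement contributes $o(\sqrt{\log n})$ to $b_\pm$, by Cauchy–Schwarz and $\mathbb E\max_i\xi_i^2=O(\log n)$. Hence $m_\pm\to Kr_\pm^2$ and $b_\pm\sim Kr_\pm\sqrt{2\log n}$.

**Part 3.** The formulas of App. B.1 show that $m_\pm/p$ and $b_\pm/p$ have finite positive limits as $p\to0$. So $\kappa_\pm$ stay bounded, and one value of $a$ gives $1\le\rho\le a$ and $\chi>1$ for all small $p$.

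After $t$ rounds, the average used by ESAG has mean $s(\mathbb Er)e$. Its component orthogonal to $e$ is $\mathcal N(0,P/(nt))$, and its third absolute central moment is $O(t^{-3/2})$. The expansion used for (10) then gives
$$\mathbb ER_T(\text{ESAG})\sim\frac{Dm_+}{n(\mathbb Er)^2}\log T .$$
By Thm. 3 and $m_+\ge KpC^2$, the ratio of the two regrets tends to
$$\frac{\rho^2}{2\rho-1}\cdot\frac{np^2C^2}{m_+}\le\frac{anp}K .\qquad∎$$
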